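\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\viol}{\operatorname{viol}}

\begin{document}
\title{Computational Limits of Estimation in Grouped Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast substitutes for the grouped fixed-effect estimator place extra restrictions on the covariates. We show that some restriction is unavoidable. With two well-separated groups, Gaussian noise, and the usual relevance condition, the grouped fixed-effect estimator equals the oracle estimator with probability approaching one. Yet, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator of even one slope coefficient is uniformly consistent when the number of covariates $d$ is a small power of $N$. Under the gap exponential time hypothesis, we locate the boundary. Let $\tau^2$ be the variance of the idiosyncratic part of the covariates. If $d/\log N\to\infty$ and $NT\tau^2$ is below a constant times $d$, the best polynomial-time rate is exactly $(1+NT\tau^2)^{-1/2}$, while the statistical rate is $(NT)^{-1/2}$. If $d=O(\log N)$ or $NT\tau^2/(d\log N)\to\infty$, the oracle estimator can be computed in polynomial time.
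\end{abstract}
\maketitle

\section{Introduction}

We study the linear panel model with grouped fixed effects,
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+\alpha_{g_it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
Only the outcomes $y_{it}$ and the covariates $x_{it}\in\R^d$ are observed. The labels $g_i\in\{1,\dots,G\}$ and the group effects $\alpha_{\gamma t}$ may be related to the covariates in any way. The number of groups $G\ge2$ is fixed and known, and the target is $\beta$.

Bonhomme and Manresa \cite{BM} estimate this model by least squares over all parameters and all groupings. Their grouped fixed-effect (GFE) estimator behaves as if the labels were known. Its relevance condition is mild: the covariates must vary within the cells formed by the true grouping and any other one. Time-invariant covariates are allowed. The drawback is that there are $G^N$ groupings. Chetverikov and Manresa \cite{CM} asked for a fast estimator with the same properties, and they found one for covariates of the form
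\begin{equation}\label{xmodel}
x_{it}=\sum_{m=1}^M\rho_{im}\alpha^m_{g_it}+z_{it},\qquad \alpha^1_{\gamma t}=\alpha_{\gamma t},
\end{equation}
provided that the idiosyncratic part $z_{it}$ has a nonsingular variance. Their spectral estimator identifies $\beta$ from $z_{it}$ alone. The procedures in \cite{MW,Mu,AWZ} also ask more of the covariates than \cite{BM} does.

Must a fast estimator pay such a price? The usual evidence is that K-means is NP-hard \cite{ADHP}, but this does not settle the matter. That result concerns exact minimization on arbitrary data. Data from \eqref{model} with well-separated groups and no covariates are easy to cluster, and an estimator need not minimize anything.

We prove that the price must be paid, and we determine it. Let $z_{it}$ have variance $\tau^2I_d$, where $\tau$ may be small or zero, and put
\[
\mu=NT\tau^2 .
\]
We work in a class of models with well-separated groups and well-conditioned designs, on which the GFE estimator has rate $(NT)^{-1/2}$ for every $\tau$. Our first lower bound states that if $\tau=0$ and $d$ is any small power of $N$, then no polynomial-time estimator of $\beta_1$ is uniformly consistent unless $\mathrm{NP}=\mathrm{RP}$. Our second lower bound uses the gap exponential time hypothesis (Gap-ETH) and is matched by explicit estimators. The outcome is as follows.
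\begin{center}
\begin{tabular}{lcc}
\hline
Regime & GFE rate for $\beta_1$ & Best polynomial-time rate\\
\hline
$d=O(\log N)$ & $(NT)^{-1/2}$ & $(NT)^{-1/2}$\\
$\mu/(d\log N)\to\infty$ & $(NT)^{-1/2}$ & $(NT)^{-1/2}$\\
$d/\log N\to\infty$ and $\mu\le c_0d$ & $(NT)^{-1/2}$ & $(1+\mu)^{-1/2}$\\
\hline
\end{tabular}
\end{center}
For $\mu\ge1$, the last rate is that of a regression of $y_{it}$ on $z_{it}$. In that regime, therefore, no fast estimator can improve its worst-case rate by using the rest of the variation in the covariates. Relying on $z_{it}$, as \cite{CM} does, is forced. When $\tau=0$, the time needed for consistency is $2^{\Theta(d)}$, up to polynomial factors.

The main difficulty is to make the hard panels statistically easy. The relevance condition has to hold with a fixed constant, in every direction and for all $G^N$ groupings. We reduce it to a geometric property: an affine subspace contains one vertex of the cube and moves away from all other vertices at a linear rate. We then prove an isolation lemma that produces such subspaces from Boolean formulas with only a constant-factor increase in size. Finally, a change of measure lets us simulate the panel without knowing the term $z_{it}'\beta$. This last step gives the exact dependence on $\mu$.

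Several earlier results are related. Mixed linear regression is NP-hard to solve exactly \cite{YCS}, but that reduction gives neither noisy data nor a well-conditioned design. Stable instances of K-means are hard when the number of clusters grows \cite{FKS,Pa}; our first lower bound uses the theorem of Paradise \cite{Pa} behind that result. Zhang, Wainwright and Jordan \cite{ZWJ} derive a statistical--computational gap in sparse regression from a worst-case assumption, using ill-conditioned designs. Gaps in Gaussian clustering are supported by lower bounds for restricted classes of algorithms \cite{DDW,EGV}, and \cite{DDW} relates clustering to finding a Boolean vector in a random subspace. Our isolation lemma adapts the hashing of Valiant and Vazirani \cite{VV}, in the sparse form of \cite{CIKP}, and uses expander codes \cite{SS}. On the positive side, Zhu \cite{Zhu} obtained the rate $(NT)^{-1/2}$ for fixed $\tau$ and factors of any strength, and our bound $\mu^{-1/2}$ is in essence a rescaled form of that finding. We are not aware of an earlier lower bound for model \eqref{model} that covers all polynomial-time estimators.

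Section \ref{sec:est} defines the estimators, Section \ref{sec:theory} states the main results, and Section \ref{sec:ext} gives two extensions. The main proofs are in Section \ref{sec:proofs}. The lemmas they use are in Appendix \ref{app:lem}, and the extensions are proved in Appendix \ref{app:ext}.

\section{Estimation}\label{sec:est}

Let $Y$, $V$, $\Gamma$, and $X\cdot b$ be the $N\times T$ matrices with entries $y_{it}$, $v_{it}$, $\alpha_{g_it}$, and $x_{it}'b$. The vectors $y_i,v_i,\alpha_\gamma\in\R^T$ and the $T\times d$ matrices $x_i,z_i$ stack the periods. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[W]_r$ for a best rank-$r$ approximation of $W$. Set $J=GM$.

\subsection{Grouped Fixed-Effect and Oracle Estimators}
Call an $N\times T$ matrix \emph{grouped} if it has at most $G$ distinct rows. The GFE estimator $\hat\beta^{GFE}$ minimizes $\|Y-X\cdot b-\tilde\Gamma\|_F^2$ over $b\in\R^d$ and grouped $\tilde\Gamma$. The oracle estimator $\hat\beta^0$ is OLS of $y_{it}$ on $x_{it}$ and the true group-by-period dummies.

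\subsection{Classifier}\label{sec:class}
Given vectors $\hat r_1,\dots,\hat r_N\in\R^T$, we use the farthest-first rule of \cite{Go}. Select unit 1. Then repeatedly select the unit whose distance to the nearest selected unit is largest, until $G$ units are selected. Assign every unit to the nearest selected unit.

\subsection{Search Estimator}
For $b\in\R^d$, choose $G$ rows of $[Y-X\cdot b]_G$ and replace each row by the nearest chosen row. Among the at most $N^G$ matrices so obtained, let $\hat\Gamma(b)$ be closest to $[Y-X\cdot b]_G$ in Frobenius norm. Put
\[
Q(b)=(NT)^{-1}\|Y-X\cdot b-\hat\Gamma(b)\|_F^2 .
\]
Let $C_1$ be a bound on $\|\beta\|$ and let $\epsilon\in(0,1)$ be a small constant.

\medskip\noindent\textbf{Search Algorithm.}

\emph{Step 1:} set $b_0=0$, $r_j=C_12^{-j}$, and $K=\lceil\log_2T\rceil$;

\emph{Step 2:} for $j=0,\dots,K-1$, let $b_{j+1}$ minimize $Q$ over the points of $b_j+\epsilon r_jd^{-1/2}\mathbb Z^d$ within distance $2r_j$ of $b_j$;

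\emph{Step 3:} classify the vectors $\hat r_i=y_i-x_ib_K$ and run OLS with the resulting group-by-period dummies.

\medskip\noindent We denote the result by $\hat\beta^{S}$.

\subsection{Spectral and Post-Spectral Estimators}
As in \cite{CM}, we recover $\beta$ from differences of sums of eigenvalues. The evaluation points are scaled so that $\tau$ may be very small. For an $n\times T$ matrix $W$, let $\hat\sigma^2(W)=\|W-[W]_J\|_F^2/\{n(T-J)\}$. For a unit vector $u\in\R^d$, estimate $u'\beta$ by
\[
\tilde\beta(u)=\frac{\hat\sigma^2(Y+X\cdot u/\tau)-\hat\sigma^2(Y-X\cdot u/\tau)}{4\tau}.
\]
If $\mu<1$, set $\tilde\beta(u)=0$ instead. The spectral estimator $\tilde\beta$ collects these values at the coordinate vectors.

Let $\tilde\beta^{-i}(u)$ be the same statistic computed without unit $i$. Write $[x_i]_J=\sum_jw_{ij}u_{ij}'$, with orthogonal vectors $w_{ij}$ and orthonormal vectors $u_{ij}$. The post-spectral estimator $\hat\beta^{PS}$ classifies the vectors
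\begin{equation}\label{rhat}
\hat r_i=y_i-\sum_jw_{ij}\tilde\beta^{-i}(u_{ij})-(x_i-[x_i]_J)\tilde\beta
\end{equation}
and then runs OLS with the resulting dummies.

\section{Asymptotic Theory}\label{sec:theory}

Fix $G\ge2$, $M\ge2$, $C_1\ge10$, $c_1\in(0,1/(4G^2)]$, and $c_2>0$. The quantities $T$, $d$, and $\tau\in[0,1]$ depend on $N$, and $N\to\infty$. Estimators may use all these values. We treat $g_i$, $\alpha^m_{\gamma t}$, and $\rho_{im}$ as non-stochastic.

\subsection{Grouped Fixed-Effect Estimator}
For $\nu\in\{1,\dots,G\}^N$, let $\bar x^\nu_{it}$ be the average of $x_{jt}$ over the \emph{cell} $\{j:\nu_j=\nu_i,\ g_j=g_i\}$.

\begin{assumption}\label{a1}
Equations \eqref{model} and \eqref{xmodel} hold, and the variables $v_{it}\sim N(0,1)$ and $z_{it}\sim N(0,\tau^2I_d)$ are all independent.
\end{assumption}

\begin{assumption}\label{a2}
We have $\|\beta\|\le C_1$ and $|\alpha_{\gamma t}|\le C_1$. Each group has at least $c_1N$ units, and $\|\alpha_\gamma-\alpha_{\tilde\gamma}\|^2\ge c_1T$ for $\gamma\ne\tilde\gamma$.
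\end{assumption}

\begin{assumption}\label{a3}
With probability at least $1-1/N$, the following hold.

(i) $(NT)^{-1}\sum_{i,t}(x_{it}-\bar x_{it}^\nu)(x_{it}-\bar x_{it}^\nu)'\succeq c_2I_d$ for all $\nu\in\{1,\dots,G\}^N$.

(ii) $(NT)^{-1}\sum_{i,t}x_{it}x_{it}'\preceq C_1I_d$, and $\|x_i\|_F^2\le C_1dT$ for all $i$.
\end{assumption}

\begin{assumption}\label{a4}
We have $T\le N$ and $d+\log N=o(T)$.
\end{assumption}

Assumption \ref{a3}(i) is the relevance condition of \cite{BM,CM}, and part (ii) fixes the scale of the covariates. Let $\cP_N$ be the set of models satisfying Assumptions \ref{a1}--\ref{a3}. Assumption \ref{a4} is maintained from now on.

\begin{theorem}[Oracle Property of the GFE Estimator]\label{t:gfe}
Uniformly over $\cP_N$, $\hat\beta^{GFE}=\hat\beta^0$ with probability approaching one, and $\hat\beta^0_1-\beta_1=O_P((NT)^{-1/2})$.
\end{theorem}

This is the conclusion of \cite{BM} with $d$ allowed to grow. It shows that the bounds below are caused by computation alone.

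\subsection{Lower Bounds}
An estimator is a randomized Turing machine that receives the data to $N^{O(1)}$ binary digits. Its guarantees must hold however the last digit is rounded. Gaussian sampling, linear algebra, and linear programming can be done to this accuracy in polynomial time, so we describe algorithms in real arithmetic. For the lower bounds, we take $(T,d,\tau)$ to be computable in time $N^{O(1)}$, with $d_N\le d_{N+1}\le2d_N$. Recall that $\mathrm{NP}\ne\mathrm{RP}$ means that satisfiability has no randomized polynomial-time algorithm.

\begin{theorem}[No Consistent Polynomial-Time Estimator]\label{t:np}
Suppose that $\mathrm{NP}\neq\mathrm{RP}$. There is $c_0>0$, depending only on $G$, with the following property. If $c_2\le c_0$, $\tau=0$, and $d\ge N^{a}$ for some $a>0$, then every polynomial-time estimator $\hat\beta_1$ satisfies
\[
\sup_{P\in\cP_N}P\big(|\hat\beta_1-\beta_1|>c_0\big)>1/3\quad\text{for infinitely many }N.
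\]
\end{theorem}

The sharp result uses a standard quantitative hypothesis due to \cite{Di,MR}. We state its bounded-occurrence form, which follows from the usual sparse form by the reduction in \cite{PY}.

\medskip\noindent\textbf{Gap-ETH.} \emph{There are constants $\delta,\eta\in(0,1)$ and $D$ for which the following holds. Among 3-CNF formulas in $n$ variables, each occurring in at most $D$ clauses, no randomized algorithm with running time $O(2^{\delta n})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates more than $\eta n$ clauses.}
\medskip

\begin{theorem}[Sharp Computational Lower Bound]\label{t:eth}
Suppose that Gap-ETH holds. There is $c_0>0$, depending only on $(G,\delta,\eta,D)$, with the following property. If $c_2\le c_0$, $d/\log N\to\infty$, and $\mu\le c_0d$, then every estimator $\hat\beta_1$ with running time $2^{c_0d}N^{O(1)}$ satisfies
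\[
\sup_{P\in\cP_N}P\left(|\hat\beta_1-\beta_1|>\frac{c_0}{\sqrt{1+\mu}}\right)>1/3\quad\text{for infinitely many }N.
\]
\end{theorem}

\begin{remark}[Source of the Difficulty]
Both theorems hold for every fixed $G\ge2$. In the hard models $\alpha_{\gamma t}=(\gamma-1)/(G-1)$, so the bounds remain true if the group effects are known. Given $\beta$, the classifier finds the groups, and given the groups, OLS finds $\beta$. Only the joint problem is hard. The bounds apply to any scheme that alternates between these two steps for polynomially many iterations from polynomially many starting values.
\end{remark}

\subsection{Matching Upper Bounds}

\begin{theorem}[Attainability]\label{t:up}
There is a constant $C$ such that, for small enough $\epsilon$, the following hold uniformly over $\cP_N$.

(i) The search estimator runs in time $C^dN^{O(1)}$ and equals $\hat\beta^0$ with probability approaching one.

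(ii) The spectral estimator runs in polynomial time. For large $N$ and $1\le h\le T$,
\[
P\Big(|\tilde\beta_1-\beta_1|>C\sqrt{h/(1+\mu)}\Big)\le6e^{-h}.
\]

(iii) The post-spectral estimator runs in polynomial time. If $\mu/(d\log N)\to\infty$, it equals $\hat\beta^0$ with probability approaching one.
\end{theorem}

Theorems \ref{t:gfe}, \ref{t:eth}, and \ref{t:up} give the table in the Introduction.

\begin{remark}[Scope]
The lower bounds are minimax over designs and do not say that a particular design is hard. Gaussian noise with known variances strengthens the lower bounds, but it makes the upper bounds less general in that respect than those of \cite{CM}. We do not determine the rate when $d/\log N\to\infty$ and $\mu$ lies between the orders $d$ and $d\log N$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Covariates of Two Kinds}
Applications often mix covariates that have idiosyncratic variation with others, such as baseline characteristics, that have none. Only the latter enter the exponent.

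\begin{theorem}[Two Kinds of Covariates]\label{t:two}
Modify Assumption \ref{a1} so that the last $d_0$ coordinates of $z_{it}$ are zero. Suppose that $\mu/d^2\to\infty$, as is the case when $\tau$ is bounded away from zero. Then an estimator with running time $C^{d_0}N^{O(1)}$ equals $\hat\beta^0$ with probability approaching one.
\end{theorem}

\subsection{Approximate Least Squares}
Without covariates, the K-means criterion with fixed $G$ can be minimized within any factor $1+\varepsilon$ in polynomial time \cite{KSS}. With covariates this fails, even on data generated by the model.

\begin{theorem}[No Approximation Scheme]\label{t:apx}
Under the conditions of Theorem \ref{t:np}, there is $\varepsilon>0$ such that no polynomial-time algorithm finds a pair $(b,\tilde\Gamma)$ within a factor $1+\varepsilon$ of the minimal GFE criterion with probability at least $3/4$ for all $P\in\cP_N$ and all large $N$.
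\end{theorem}

\section{Proofs of Theorems \ref{t:gfe}--\ref{t:up}}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that do not depend on the sample size, the model, or the formula at hand. We use the bounds $P(\chi^2_m\ge m+2\sqrt{mh}+2h)\le e^{-h}$ and $P(\chi^2_m\le m-2\sqrt{mh})\le e^{-h}$ from \cite{LM}. We also use $P(\|W\|>\sqrt n+\sqrt m+\sqrt{2h})\le e^{-h}$ for a standard Gaussian $n\times m$ matrix $W$ \cite{DS}.

Both lower bounds rest on one construction. For $\kappa\in(0,1/2]$, call an affine subspace $\cA\subset\R^q$ \emph{$\kappa$-stable with solution $s^*$} if $s^*\in\cA\cap\{0,1\}^q$ and
\begin{equation}\label{stable}
\dist(s,\cA)\ge\kappa\|s-s^*\|\quad\text{for all }s\in\{0,1\}^q .
\end{equation}
Let $\cA$ be a nonempty affine subspace with at most $d$ coordinates. Replace it by its product with $d-\dim\cA$ copies of the line $\{(s_1,s_2):s_1+s_2=0\}$. This preserves $\kappa$-stability, and now $\dim\cA=d$ and $q\le3d$. Compute a representation
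\[
\cA=\{s^0+Ub:b\in\R^d\},\qquad U'U=qI_d,\quad U's^0=0,
\]
and let $U_j'$ be row $j$ of $U$. Divide the $N$ units as evenly as possible among the $2Gq$ types
\[
(j,r,e)\in\{1,\dots,q\}\times\{0,\tfrac1{G-1},\dots,1\}\times\{0,1\}.
\]
For a unit $i$ of type $(j,r,e)$, put
\[
\rho_i=(-1)^erU_j,\qquad m_i=r\{e+(-1)^es^0_j\}.
\]
Let $P_0$ be the law of the panel $x_{it}=\rho_i+z_{it}$, $y_{it}=m_i+v_{it}$. It can be simulated from $\cA$ alone.

If $\cA$ is stable with solution $s^*$, define $\beta=-U's^*/q$. Then
\begin{equation}\label{embed}
\|\beta\|\le1,\qquad s^*=s^0-U\beta,\qquad m_i=\rho_i'\beta+r\,1\{e\ne s_j^*\}.
\end{equation}
Let $P_1$ be the law obtained from $P_0$ by adding $z_{it}'\beta$ to $y_{it}$. Under $P_1$, model \eqref{model} holds with slope $\beta$ and group effects $r\,1\{e\ne s^*_j\}$. Lemma \ref{l:embed} shows that $P_1\in\cP_N$.

Finally, $\cP_N$ is invariant under rotations of the covariates. An estimator of $\beta_1$ therefore gives an estimator of $u'\beta$, with the same guarantee, for any unit vector $u$. We stop every estimator when it exceeds its time bound.

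\begin{proof}[Proof of Theorem \ref{t:gfe}]
\textbf{Step 1.} We first derive a basic inequality. For each $\nu$, let $\mathcal L_\nu$ be spanned by the matrices $X\cdot b$ and the matrices whose rows are constant on cells. Its dimension is at most $d+G^2T\le CN$. Condition on the covariates and take a union bound over the $G^N$ values of $\nu$. With probability approaching one, the projection of $V$ on every $\mathcal L_\nu$ has squared Frobenius norm at most $CN$. We work on the event that this holds, that Assumption \ref{a3}(i)--(ii) hold, and that
\begin{equation}\label{noise}
\begin{gathered}
\|V\|\le3\sqrt N,\qquad\max_i\|v_i\|^2\le2T,\\
\max_{i\ne j}\big|\|v_i-v_j\|^2-2T\big|+\max_{i,\gamma}|v_i'\alpha_\gamma|\le C\sqrt{T\log N}.
\end{gathered}
\end{equation}
The probability of this event approaches one uniformly.

For any $b$ and any grouped $\tilde\Gamma$, the matrix $\Delta=X\cdot(b-\beta)+\tilde\Gamma-\Gamma$ lies in some $\mathcal L_\nu$. Expanding the square gives
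\begin{equation}\label{basic}
\tfrac12\|\Delta\|_F^2-CN\le\|Y-X\cdot b-\tilde\Gamma\|_F^2-\|V\|_F^2\le2\|\Delta\|_F^2+CN .
\end{equation}
Since $\tilde\Gamma-\Gamma$ is constant on cells, Assumption \ref{a3}(i) gives
\begin{equation}\label{curv}
\|\Delta\|_F^2\ge c_2NT\|b-\beta\|^2 .
\end{equation}

\textbf{Step 2.} At a minimizer $(b,\tilde\Gamma)$, the middle term of \eqref{basic} is nonpositive. Hence $\|\Delta\|_F^2\le CN$, $\|b-\beta\|^2\le C/T$, and $\|\tilde\Gamma-\Gamma\|_F^2\le CN$. Each true group therefore has a unit whose row of $\tilde\Gamma$, say $a_\gamma$, satisfies $\|a_\gamma-\alpha_\gamma\|\le C$. By separation, $a_1,\dots,a_G$ are distinct, so they are all the rows of $\tilde\Gamma$. Also $\|x_i(b-\beta)\|^2\le Cd=o(T)$. By \eqref{noise}, uniformly in $i$ and $\gamma$,
\[
\|y_i-x_ib-a_\gamma\|^2=\|\alpha_{g_i}-\alpha_\gamma\|^2+\|v_i\|^2+o(T).
\]
The minimizer thus assigns $a_{g_i}$ to unit $i$, and so $b=\hat\beta^0$. Given the covariates, $\hat\beta^0_1-\beta_1$ is centered normal with variance at most $1/(c_2NT)$.
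\end{proof}

For a formula and an assignment $a$, let $\viol(a)$ be the number of violated clauses.

\begin{proof}[Proof of Theorem \ref{t:np}]
We use two published results. First, by \cite{VV}, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one.

Second, Paradise \cite{Pa} proved the following statement, posed as a hypothesis in \cite{FKS}. There are constants $\eta_0>0$ and $D_0$ and a polynomial-time map from 3-CNF formulas $\psi$ to CNF formulas $\Psi$, in $n$ variables say, such that every clause has at most $D_0$ variables and every variable occurs in between 1 and $D_0$ clauses. If $\psi$ is unsatisfiable, then $\viol(a)\ge\eta_0n$ for every assignment $a$ of $\Psi$. If $\psi$ has exactly one solution, then $\Psi$ has a solution $a^*$ with $\viol(a)\ge\eta_0\|a-a^*\|^2$ for all $a$.

Suppose that the conclusion of the theorem fails for some estimator. Let $\psi$ have exactly one solution. We show how to find any given bit of it.

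\textbf{Step 1.} We encode the bit in a stable subspace. Fix the bit to 0 and to 1, and apply the map above to obtain $\Psi_0$ and $\Psi_1$. By taking disjoint copies, we may assume that both have the same large number $n$ of variables. Apply Lemma \ref{l:enc} to each, with the clause-violation indicators as $f$, the identity as $B$, and $h=0$. This gives systems $A_0s_0=\bar h_0$ and $A_1s_1=\bar h_1$. With $1_n$ the vector of ones, put
\[
\cA=\{(s_0,s_1,\sigma1_n):\ \sigma\in\R,\ A_0s_0=(1-\sigma)\bar h_0,\ A_1s_1=\sigma\bar h_1\}.
\]
Say that the true bit is 1; the other case is symmetric. We claim that $\cA$ is $\kappa$-stable, for an absolute constant $\kappa$, with solution $s^*=(0,E(a^*),1_n)$.

Let $s=(s_0,s_1,s_2)$ be Boolean and let $\varepsilon=\dist(s,\cA)$. Let $\sigma$ belong to the nearest point of $\cA$, and let $\bar\sigma\in\{0,1\}$ be nearest to $\sigma$. Then $\sqrt n|\sigma-\bar\sigma|\le\varepsilon$. The matrices $A_0,A_1$ have bounded norm and $\|\bar h_0\|,\|\bar h_1\|\le C\sqrt n$, so
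\[
\|s_2-\bar\sigma1_n\|+\|A_0s_0-(1-\bar\sigma)\bar h_0\|+\|A_1s_1-\bar\sigma\bar h_1\|\le C\varepsilon .
\]
If $\bar\sigma=0$, Lemma \ref{l:enc}(i) for the unsatisfiable formula $\Psi_0$ gives $\varepsilon\ge c\sqrt n\ge c\|s-s^*\|$. If $\bar\sigma=1$, part (iii) gives $\|s_0\|\le C\varepsilon$, and parts (i) and (ii) give $\|s_1-E(a^*)\|\le C\varepsilon$. This proves the claim.

\textbf{Step 2.} We read the bit from the panel. Take the smallest $N$ for which $d$ is at least the number of coordinates of $\cA$. Then $d\le Cn$ and $N=n^{O(1)}$. Since $\tau=0$, we have $P_0=P_1$, and this law is in $\cP_N$ by Lemma \ref{l:embed} if $c_0$ is small.

Let $j$ be one of the $n$ coordinates that carry $\sigma$. The corresponding $n$ rows of $U$ are equal, so $\|U_j\|^2\le q/n\le C$. By \eqref{embed}, the bit equals $s_j^0-U_j'\beta$. If $U_j=0$, it is known. Otherwise, apply the estimator in the direction $U_j/\|U_j\|$. For small $c_0$, rounding gives the bit with probability at least $2/3$. Majority votes over independent simulated panels then give all bits in polynomial time, and so $\mathrm{NP}=\mathrm{RP}$.
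\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eth}]
Suppose that, for all large $N$ and all $P\in\cP_N$, an estimator with the stated running time has error at most $\varepsilon_0=c_0/\sqrt{1+\mu}$ with probability at least $2/3$. We construct an algorithm that contradicts Gap-ETH. It repeats a random trial and accepts only when it finds an assignment with $\viol(a)\le\eta n$. It never accepts wrongly, so we may assume that the formula is satisfiable.

Set $\lambda=\delta/6$ and take $\kappa$ from Lemma \ref{l:iso}. Constants $p$, $L$, $\theta$, and $c_0$ will be chosen in this order. Take the smallest $N$ with $d\ge n/\kappa$. Then $d\le2n/\kappa$ and $N=2^{o(n)}$.

\textbf{Step 1.} Draw $\cA$ as in Lemma \ref{l:iso}, and end the trial if it is empty. With probability at least $2^{-\lambda n}$, it is $\kappa$-stable and the first $n$ coordinates $a^*$ of its solution satisfy $\viol(a^*)\le\eta n/2$. Condition on such an $\cA$. By Lemma \ref{l:embed}, $P_1\in\cP_N$ if $c_0$ is small.

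\textbf{Step 2.} We show how to find a good assignment from
\[
R=Lk,\qquad k=\lfloor\theta n/(1+\mu)\rfloor,
\]
independent panels drawn from $P_1$. Here $\theta\le1$, and $k\ge1$ when $c_0$ is small, because $\mu\le2c_0n/\kappa$.

Split the $d$ coordinates into $\lceil d/k\rceil\le8(1+\mu)/(\kappa\theta)$ blocks of size at most $k$. In each block, take a $1/2$-net of the unit sphere with at most $C^k$ points, obtained by normalizing lattice points. For each $u$ in the net, estimate $u'\beta$ on each panel and let $\hat m(u)$ be the median. Call the block \emph{bad} if $|\hat m(u)-u'\beta|>\varepsilon_0$ for some $u$. By Hoeffding's inequality, a block is bad with probability at most $C^ke^{-Lk/18}$. This is at most $p$ for a large integer $L=L(p)$.

In each block, minimize $\max_u|u'b-\hat m(u)|$ by linear programming. If the block is not bad, the minimizer satisfies $\max_u|u'(b-\beta)|\le2\varepsilon_0$. It is then within $4\varepsilon_0$ of that block of $\beta$.

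By Markov's inequality, with probability at least $3/4$ there are at most $8pd$ bad blocks and they contribute at most $8p$ to $\|\beta\|^2$. Try every set of at most $8pd$ blocks, replacing the estimates on that set by zero. For small $p$ there are at most $2^{\lambda n}$ such sets. The set of bad blocks yields a vector $b$ with
\[
\|b-\beta\|^2\le\frac{128c_0^2}{\kappa\theta}+8p\le\frac{\eta\kappa}{48D},
\]
provided that $p$ and $c_0$ are small. For every candidate $b$, round $s^0-Ub$ to a Boolean vector and test its first $n$ coordinates. By \eqref{embed}, the candidate above gives a vector that differs from $s^*$ in at most $4q\|b-\beta\|^2\le\eta n/(2D)$ places. The resulting assignment violates at most $\eta n$ clauses.

\textbf{Step 3.} We cannot simulate $P_1$, since it involves $\beta$. We run Step 2 on panels from $P_0$ instead. The Kullback--Leibler divergence of $P_1$ from $P_0$ is $NT\tau^2\|\beta\|^2/2\le\mu/2$. Let $\pi_1\ge1/2$ and $\pi_0$ be the success probabilities of Step 2 under the two laws. The data-processing inequality gives $\pi_1\log(1/\pi_0)-\log2\le R\mu/2$. Hence, for small $\theta$,
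\[
\pi_0\ge\tfrac14e^{-R\mu}\ge\tfrac14e^{-L\theta n}\ge\tfrac142^{-\lambda n}.
\]

\textbf{Step 4.} A trial succeeds with probability at least $2^{-2\lambda n}/4$. It takes time at most $C^k2^{c_0d}2^{\lambda n}N^{O(1)}$, which is at most $2^{3\lambda n+o(n)}$ for small $\theta$ and $c_0$. Running $\lceil8\cdot2^{2\lambda n}\rceil$ trials succeeds with probability above $2/3$, in time $2^{5\lambda n+o(n)}=O(2^{\delta n})$. This contradicts Gap-ETH.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
Steps 1 and 2 take place on the event from the proof of Theorem \ref{t:gfe}.

\textbf{Step 1.} The classifier recovers the groups whenever
\begin{equation}\label{close}
\max_i\|\hat r_i-\alpha_{g_i}-v_i\|^2=o(T).
\end{equation}
Indeed, \eqref{noise} then gives $\|\hat r_i-\hat r_j\|^2=2T+\|\alpha_{g_i}-\alpha_{g_j}\|^2+o(T)$ for $i\ne j$. Every between-group distance exceeds every within-group distance. The rule thus selects one unit from each group and assigns all units correctly.

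\textbf{Step 2.} We prove (i). Let $W=[Y-X\cdot b]_G$. The matrix $W-\Gamma$ has rank at most $2G$ and spectral norm at most $2\|V+X\cdot(\beta-b)\|$. Hence $\|W-\Gamma\|_F^2\le C(N+NT\|b-\beta\|^2)$. Choosing in each true group the row of $W$ nearest to $\alpha_\gamma$ shows that $\|\hat\Gamma(b)-W\|_F\le2\|W-\Gamma\|_F$. With $Q_0=\|V\|_F^2/(NT)$, inequalities \eqref{basic} and \eqref{curv} now give
\begin{equation}\label{sandwich}
c\|b-\beta\|^2-C/T\le Q(b)-Q_0\le C\|b-\beta\|^2+C/T\quad\text{for all }b.
\end{equation}

If $\|b_j-\beta\|\le r_j$, the grid in round $j$ has a point within $\epsilon r_j/2$ of $\beta$. So $\|b_{j+1}-\beta\|^2\le\bar C(\epsilon^2r_j^2+1/T)$, with $\bar C$ independent of $\epsilon$. Take $\bar C\epsilon^2\le1/8$. By induction, $\|b_j-\beta\|\le r_j$ up to and including the first $j$ with $r_j^2<8\bar C/T$, and this $j$ is at most $K$ for large $N$. Since $Q(b_j)$ is nonincreasing, \eqref{sandwich} yields $\|b_K-\beta\|^2\le C/T$. Thus $\|x_i(b_K-\beta)\|^2\le Cd$, and \eqref{close} holds. Comparing volumes shows that each grid has at most $(C/\epsilon)^d$ points.

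\textbf{Step 3.} We prove (ii). The case $\mu<1$ is immediate. Otherwise, for a fixed unit vector $u$, the matrix $Y\pm X\cdot u/\tau$ is the sum of a non-stochastic matrix of rank at most $J$ and a matrix of independent centered normal entries with variance $1+\|\tau\beta\pm u\|^2$. These two variances are bounded and differ by $4\tau u'\beta$. By Lemma \ref{l:var},
\begin{equation}\label{dir}
P\big(|\tilde\beta(u)-u'\beta|>C\sqrt{h/\mu}\big)\le6e^{-h},\qquad1\le h\le T .
\end{equation}

\textbf{Step 4.} We prove (iii). The vectors $u_{ij}$ depend only on unit $i$, so \eqref{dir} also holds for $\tilde\beta^{-i}(u_{ij})$. Take $h=3\log N$. With probability approaching one, all these estimates and all coordinates of $\tilde\beta$ have squared error at most $C\log N/\mu$. In addition, $\|x_i-[x_i]_J\|\le\|z_i\|\le C\sqrt T$ for all $i$. Since $\sum_j\|w_{ij}\|^2\le C_1dT$, the vectors \eqref{rhat} satisfy
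\[
\max_i\|\hat r_i-\alpha_{g_i}-v_i\|^2\le CdT\log N/\mu=o(T).
\]
Step 1 completes the proof.
\end{proof}

\appendix
\section{Technical Lemmas}\label{app:lem}

\begin{lemma}[Stability Implies Relevance]\label{l:embed}
Suppose that $\mu\le d$ and $c_2\le\kappa^2/(128G^3)$. For all large $N$, the law $P_1$ built in Section \ref{sec:proofs} from any $\kappa$-stable subspace belongs to $\cP_N$.
\end{lemma}

\begin{proof}
Equation \eqref{xmodel} holds with $\alpha^2_{\gamma t}=1$, $\rho_{i2}=\rho_i$, and all other loadings equal to zero. Each type has between $N/(4Gq)$ and $N/(Gq)$ units. Each of the $G$ effects $0,1/(G-1),\dots,1$ is shared by at least $q$ types. This gives Assumptions \ref{a1} and \ref{a2}. Moreover, $\|\rho_i\|^2\le3d$ and $N^{-1}\sum_i\rho_i\rho_i'\preceq2I_d$.

We now check Assumption \ref{a3}(i) with $\rho_i$ in place of $x_{it}$. Fix $\nu$ and a unit vector $u$. Put $\xi_j=(-1)^{s_j^*}U_j'u$, so that $\|\xi\|^2=q$. The group with effect zero contains all types $(j,r,s_j^*)$, and on such a type $\rho_i'u=r\xi_j$. Let $\mathcal C$ be the set of cell means of $\rho_i'u$ within this group. It has at most $G$ elements. Put $\varepsilon_j=\max_r\dist(r\xi_j,\mathcal C)$. The within-cell sum of squares of $\rho_i'u$ is at least $N\|\varepsilon\|^2/(4Gq)$.

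Let $\omega$ be an element of $\mathcal C$ of largest absolute value, and define
\[
B=\big\{j:\varepsilon_j<|\xi_j|/(2G-2)\big\}.
\]
For $j\in B$, the $G$ equally spaced points $r\xi_j$ have distinct nearest elements in $\mathcal C$. These exhaust $\mathcal C$, and the one nearest to $\xi_j$ has the largest absolute value. Hence $|\xi_j-\omega|\le\varepsilon_j$. For $j\notin B$, we have $|\xi_j|\le2G\varepsilon_j$. Therefore $\|\xi-\omega1_B\|\le2G\|\varepsilon\|$.

Let $s$ be $s^*$ with the coordinates in $B$ flipped, so that $s_j-s_j^*=(-1)^{s_j^*}1\{j\in B\}$. By \eqref{stable},
\[
\|\xi-\omega1_B\|=\|Uu-\omega(s-s^*)\|\ge|\omega|\dist(s,\cA)\ge\kappa\|\omega1_B\| .
\]
It follows that $\sqrt q=\|\xi\|\le(1+1/\kappa)2G\|\varepsilon\|\le4G\|\varepsilon\|/\kappa$. The within-cell variance of $\rho_i'u$ is thus at least $\kappa^2/(64G^3)$.

Finally, with probability at least $1-Ne^{-dT/8}\ge1-1/N$, we have $\|z_i\|_F^2\le2\tau^2dT$ for all $i$. On this event,
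\[
\Big\|(NT)^{-1}\sum_{i,t}z_{it}z_{it}'\Big\|\le2\tau^2d\le2d^2/(NT)=o(1).
\]
Demeaning within cells is a projection, so both parts of Assumption \ref{a3} follow from the triangle inequality.
\end{proof}

\begin{lemma}[Linear Encoding]\label{l:enc}
Let $f=(f_1,\dots,f_p)'$ be Boolean functions of $a\in\{0,1\}^n$. Suppose that $f_l$ depends only on a given nonempty set $S_l$ of at most $w$ variables, and that each variable lies in between 1 and $w$ of these sets. Let $B$ be a matrix with $\|B\|\le w$, and let $h$ be a vector.

One can construct in polynomial time a system $As=\bar h$ in $q\le Cn$ unknowns, with $\|A\|\le C$ and $\|\bar h\|\le\|h\|+C\sqrt n$, such that each $a$ has an extension $E(a)\in\{0,1\}^q$ with $\|AE(a)-\bar h\|=\|Bf(a)-h\|$. Moreover, for every $s\in\{0,1\}^q$ with first $n$ coordinates $a$, and every $a^*\in\{0,1\}^n$,

(i) $\|Bf(a)-h\|\le C\|As-\bar h\|$;

(ii) $\|s-E(a^*)\|\le C\|As-\bar h\|+C\|a-a^*\|$;

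(iii) $\|s\|\le C\|As\|$.

\noindent The constant $C$ depends only on $w$.
\end{lemma}

\begin{proof}
Besides $a$, introduce an unknown $s_{l\omega}$ for each $l$ and each $\omega\in\{0,1\}^{S_l}$. The equations are
\[
\sum_\omega s_{l\omega}=1,\qquad\sum_\omega\omega_js_{l\omega}-a_j=0\quad(j\in S_l),\qquad B\Big(\sum_\omega f_l(\omega)s_{l\omega}\Big)_{l\le p}=h .
\]
Apart from the factor $B$, the coefficient matrices have bounded row and column sums of absolute values. Hence $\|A\|\le C$. The extension $E(a)$ sets $s_{l\omega}=1$ exactly when $\omega$ is the restriction of $a$ to $S_l$.

If a Boolean $s$ differs from $E(a)$ in block $l$, then one of the first two kinds of equation for that $l$ is violated by at least 1. Thus $\|s-E(a)\|\le C\|As-\bar h\|$. This gives (i). Since $\|E(a)-E(a^*)\|\le C\|a-a^*\|$, it also gives (ii). For (iii), the rows of the first kind show that $\sum_{l,\omega}s_{l\omega}^2\le\|As\|^2$. The rows of the second kind then give $\|a\|\le C\|As\|$.
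\end{proof}

\begin{lemma}[Stable Isolation]\label{l:iso}
For all $\lambda,\eta\in(0,1)$ and $D$, there are $\kappa>0$ and a randomized polynomial-time procedure with the following property. Given a 3-CNF formula in $n$ variables, each occurring in at most $D$ clauses, it outputs a linear system in at most $n/\kappa$ unknowns. If the formula is satisfiable and $n$ is large, then with probability at least $2^{-\lambda n}$ the solution set $\cA$ is $\kappa$-stable, and the first $n$ coordinates of its Boolean solution violate at most $\eta n/2$ clauses.
\end{lemma}

\begin{proof}
It suffices to obtain probability $2^{-10\lambda n}$ for every $\lambda\le1/10$. Write $|u|$ for Hamming weight and $\oplus$ for addition modulo 2. Put $\zeta=\lambda^2/2^{20}$. Choose an odd $w$ with $(1-2\zeta)^w\le\lambda/2$. Choose $\varepsilon\in(0,\lambda\eta/4]$ so small that $\binom{2n}{\lfloor2\varepsilon n\rfloor}\le2^{\lambda n}$ for all $n$.

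\textbf{Step 1.} Nearly satisfying assignments may far outnumber satisfying ones, so we first choose the level at which to isolate. Let $F(k)$ be the number of assignments with $\viol(a)=k$, and let $k$ maximize $F(k)2^{-2k/\eta}$. Since $F(0)\ge1$ and $F(k)\le2^n$, we have $k\le\eta n/2$. Put
\[
S=\{a:\viol(a)=k\},\qquad S^+=\{a:\viol(a)\le k+\varepsilon n\}.
\]
By maximality, $|S^+|\le(Dn+1)2^{2\varepsilon n/\eta}|S|\le2^{\lambda n}|S|$. Let $\ell=\lceil\log_2|S|+6\lambda n\rceil\le2n$. The procedure guesses $(k,\ell)$ uniformly from $\{0,\dots,2n\}^2$. We condition on a correct guess.

\textbf{Step 2.} We construct parities that separate nearby assignments. Each variable throws 8 balls independently into $\lceil\lambda n\rceil$ bins. If $j$ variables occupy fewer than $6j$ bins, then at least $2j$ of their balls land in a bin that one of them already occupies. The probability that this happens for some set of size $j\le\zeta n$ is at most
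\[
\sum_{1\le j\le\zeta n}\Big(\frac{en}{j}\Big)^j2^{8j}\Big(\frac{8j}{\lambda n}\Big)^{2j}\le\sum_{j\ge1}\Big(\frac e{64}\Big)^j<\frac1{10}.
\]
Otherwise, every such set has at least $4j$ bins that contain exactly one of its balls.

Split the bins into nonempty pieces of at most $\lceil8/\lambda\rceil$ balls, using at most $3\lambda n$ pieces. Each piece defines a parity, the sum modulo 2 of the variables of its balls. These parities form a linear map $H_0$ over $\mathbb F_2$, and
\[
|H_0u|\ge|u|\quad\text{whenever }|u|\le\zeta n .
\]

\textbf{Step 3.} We construct parities that separate distant assignments. Let $H_1$ consist of $\ell$ independent parities, each the sum of $w$ independently and uniformly drawn variables. If $|u|>\zeta n$, a given parity vanishes at $u$ with probability $\{1+(1-2|u|/n)^w\}/2\le2^{\lambda-1}$. Therefore
\[
P(|H_1u|\le2\varepsilon n)\le\binom{2n}{\lfloor2\varepsilon n\rfloor}2^{-(1-\lambda)(\ell-2\varepsilon n)}\le2^{-\ell+4\lambda n}.
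\]
Call $a^*\in S$ \emph{isolated} if $|H_1(a\oplus a^*)|>2\varepsilon n$ for all $a\in S^+$ with $|a\oplus a^*|>\zeta n$. By a union bound over $S^+$, a given $a^*$ fails to be isolated with probability at most $2^{-\lambda n}$. So, with probability at least $9/10$, at least half of $S$ is isolated.

Delete every parity of $H_1$ that contains a draw coinciding with more than $40w^2/\varepsilon$ other draws. A draw coincides with at most $2w$ others in expectation, so the expected number of deletions is at most $\varepsilon n/10$. With probability at least $9/10$, there are at most $\varepsilon n$ deletions. Let $H$ consist of $H_0$ and the remaining parities. Each parity in $H$ has a bounded number of variables, and each variable enters a bounded number of parities.

\textbf{Step 4.} The three favorable events of Steps 2 and 3 hold together with probability at least $1/2$. On them, every isolated $a^*$ satisfies
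\begin{equation}\label{iso}
|H(a\oplus a^*)|+\frac{(\viol(a)-k)^2}{n}\ge\varepsilon^2|a\oplus a^*|\quad\text{for all }a .
\end{equation}
Indeed, Step 2 covers the case $|a\oplus a^*|\le\zeta n$. In the remaining cases, the first term is at least $\varepsilon n$ if $a\in S^+$, and the second is at least $\varepsilon^2n$ if $a\notin S^+$.

By \eqref{iso}, isolated assignments have distinct images under $H$. A uniformly drawn bit vector $h_0$ is therefore the image of an isolated $a^*$ with probability at least $(|S|/2)2^{-\ell-3\lambda n}\ge2^{-9\lambda n-2}$.

Apply Lemma \ref{l:enc} with $f$ consisting of the parities and the clause-violation indicators. Let $Bf(a)=h$ express the equations $Ha=h_0$ and $\viol(a)/\sqrt n=k/\sqrt n$. When $h_0=Ha^*$, the left-hand side of \eqref{iso} is $\|Bf(a)-h\|^2$. Hence $E(a^*)\in\cA=\{s:As=\bar h\}$, and parts (i) and (ii) of the lemma give
\[
\|s-E(a^*)\|\le C\|As-\bar h\|\le C\dist(s,\cA)\quad\text{for all Boolean }s .
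\]
The overall success probability is at least $(2n+1)^{-2}2^{-9\lambda n-3}\ge2^{-10\lambda n}$.
\end{proof}

\begin{lemma}[Noise Variance]\label{l:var}
Let $W=L+\sigma Z$ be $n\times T$, where $L$ is non-stochastic of rank at most $J$, $Z$ is standard Gaussian, and $2J\le T\le n+1$. For $1\le h\le T$, with probability at least $1-3e^{-h}$,
\[
|\hat\sigma^2(W)-\sigma^2|\le C\sigma^2\sqrt{h/(nT)},
\]
where $C$ depends only on $J$.
\end{lemma}

\begin{proof}
Take $\sigma=1$. Choose orthogonal projections $\Pi_1$ and $\Pi_2$, of ranks $n-J$ and $T-J$, with $\Pi_1L=0$ and $L\Pi_2=0$. Since $W(I-\Pi_2)$ and $\Pi_1[W]_J$ have rank at most $J$,
\[
\|\Pi_1Z\|_F^2-J\|Z\|^2\le\|W-[W]_J\|_F^2\le\|Z\Pi_2\|_F^2 .
\]
The variables $\|\Pi_1Z\|_F^2$ and $\|Z\Pi_2\|_F^2$ are chi-squared with $(n-J)T$ and $n(T-J)$ degrees of freedom. Also $\|Z\|^2\le n+C\sqrt{nT}$ with probability at least $1-e^{-h}$. The chi-squared bounds therefore place the middle term within $C\sqrt{nTh}$ of $n(T-J)$.
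\end{proof}

\section{Proofs for the Extensions}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{t:two}]
Bound \eqref{dir} still holds for the first $d-d_0$ coordinate vectors. Let $e^2$ be the total squared error of these estimates. With probability at least $1-6de^{-T}$, none of them exceeds the threshold for $h=T$. Integrating \eqref{dir} up to that threshold gives $e^2=O_P(d/\mu)=o_P(1/d)$.

Fix these coordinates at their estimates and run the Search Algorithm over the other $d_0$. Inequality \eqref{sandwich} holds for all $b$. Step 2 of the proof of Theorem \ref{t:up} thus applies with $1/T$ replaced by $1/T+e^2$. It gives $\|b_K-\beta\|^2=o_P(1/d)$, and \eqref{close} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:apx}]
On the event from the proof of Theorem \ref{t:gfe}, the minimal criterion is at most $\|V\|_F^2\le2NT$. By \eqref{basic} and \eqref{curv}, any $(1+\varepsilon)$-approximate minimizer has $\|b-\beta\|^2\le4\varepsilon/c_2+o(1)$. With $\varepsilon=c_2c_0^2/8$, the estimator $b_1$ would contradict Theorem \ref{t:np}.
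\end{proof}

\end{document}
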